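# Witnesses of Unfairness: How Many Records Refute a Fairness Score Based on Aggregated Information?

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero-knowledge proofs let the owner of a secret model show that it is fair. FairZK (Zhang et al., S&P 2025) does so without running inferences: it proves a score that bounds the disparity on *every* dataset with given aggregated information. We ask how much more such a claim says than a claim about small datasets. How few records suffice to exhibit a fraction $\rho$ of the worst-case disparity, if the aggregated information must hold exactly?

We answer this for arbitrary models on $F$ features. For the means and ranges used by FairZK, a constant number of records suffices when $\rho<1/3$. For $1/3<\rho<1$, the number needed per group is $(1+o(1))\log_2F/(1-H(p))$, where $p=(3\rho-1)/(4\rho)$ and $H$ is the binary entropy. If the groups agree in all moments up to order two, the answer is $F^{\Theta(\rho)}$. For order $k\ge3$ it is $F^{k-1}$ up to logarithmic factors. In this last case a network with one hidden layer can have disparity $1-o(1)$ on some dataset and $o(1)$ on every dataset below that size.

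## 1. Introduction

Models that decide on credit or bail are usually kept secret, yet the people affected need assurance that the decisions are fair. Zero-knowledge proofs (ZKPs) offer two ways to provide it. The owner can prove inferences on a dataset and compare the outcomes of two groups, at a cost that grows with the number of records. Alternatively, following FairZK [1], the owner can prove a score computed from the weights and two vectors of aggregated information: the difference $\delta_x$ of the group means, and a bound $\Delta_x$ on the deviation from those means.

The second claim covers all datasets with that information, of any size. A counterexample to it is a dataset, and checking the counterexample costs one inference per distinct record. The size of the smallest counterexample therefore measures the distance between the two approaches.

Subsampling does not settle this size. A sample has slightly different statistics, so the claim does not apply to it. Records added to restore the statistics may cancel the disparity, since the model can behave arbitrarily on them.

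**Our Solution.** For means and ranges, we build many small datasets at once and let the two groups share their correcting records along the edges of an expander. The effect of these records then cancels on average, up to a term that two inferences reveal. For richer information, we show that small corrections do not exist and determine how large they must be.

**Our Contributions.** We call the fraction of the worst-case disparity that $n$ records per group can always exhibit the *visible fraction*.

- **An exact trade-off for FairZK.** The visible fraction tends to $1/(3-4p)$, where $1-H(p)=\min\{1,(\log_2F)/n\}$ (Theorem 1).
- **A logarithmic law for second moments.** The visible fraction is $\Theta(\log n/\log F)$ for $\ln^3F\le n\le F$ (Theorem 2).
- **A threshold for higher moments.** For order $k\ge3$, the visible fraction rises from $o(1)$ to $1-o(1)$ within a polylogarithmic window around $n=F^{k-1}$ (Theorem 3).
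- **Challenges against secret models.** The witnesses behind Theorem 1 can be generated without access to the model (Theorem 4).

### 1.1. Related Work

OATH [2] certifies fairness through proofs of sampled inferences. Luck et al. [3] show that a certificate on one known dataset can be gamed. Our lower bounds concern a stronger test, in which the model must pass on all small consistent datasets at once.

**Approximate linearity.** The closest mathematical work studies tests of one fixed shape. Kalton and Roberts [4] proved that nearly additive set functions are close to additive ones, with a constant independent of the dimension; see [6, 7] for better constants. Brudnyi and Kalton [5] studied the corresponding question for finite differences along lines. We have not found the dependence on the number of records studied before. Section 3.5 gives a comparison.

**Borrowed techniques.** The use of expanders for such problems is due to [4]. The entropy function as a counterexample is due to Ribe [9] and is used in [5]. Our sampling arguments are instances of Maurey's method [8], which was combined with nets in [12]. Lemma 7 is the truncation proof of Grothendieck's inequality [10], with a rotation as in [11] to control the number of terms.

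## 2. Preliminaries

We write $\mathcal Q=[-1,1]^F$, $[x]$ for the point mass at $x$, and $P(f)$ for the integral of $f$ against a measure $P$. Entropies $H$ are in bits. Constants $c,C$ may change between occurrences and depend only on the order $k$. We assume $F\ge2$.

### 2.1. Models and Datasets

A *model* is a Borel function $f$ from records to $[0,1]$. A *group* is a finitely supported probability distribution on $\mathbb R^F$, so records may carry weights. A *dataset* is a pair of groups $D=(P_0,P_1)$. It has *size at most $n$* if each group has at most $n$ distinct records. Its disparity, denoted $|\delta_{\hat y}|$ in [1], is
$$\mathsf{disp}(f,D)=|P_0(f)-P_1(f)|.$$

### 2.2. Tools

**Concentration.** The average of $\ell$ independent mean-zero variables in $[-1,1]$ exceeds $1-2p$ with probability at most $2^{-\ell(1-H(p))}$, for $0<p<1/2$ [13]. We also use the usual form of Hoeffding's inequality, symmetrization, the sub-Gaussian maximal inequality and nets [16]. A 1-Lipschitz function on the unit sphere of $\mathbb R^r$ exceeds its mean by $z$ with probability at most $2e^{-crz^2}$ [16].

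**Expanders.** For all $d\ge3$ and all $M$, there is a $d$-regular bipartite multigraph with $M$ vertices per side and second singular value at most $2\sqrt d$ [14]. By the expander mixing lemma, the number of edges between a left set $S$ and a right set $T$ satisfies
$$e(S,T)\le d|S||T|/M+\sqrt d\,(|S|+|T|).\tag{1}$$

## 3. New Bounds for Witness Size

### 3.1. Aggregated Information and Visible Fraction

**Definition 1 (Means and ranges [1]).** A dataset is *consistent with* $(\delta_x,\Delta_x)$ if its group means satisfy $\mu_0-\mu_1=\delta_x$, and every record $x$ of group $s$ satisfies $|x_i-\mu_{s,i}|\le\Delta_{x,i}$ for all $i$.

**Definition 2 (Matched moments).** A dataset is *$k$-matched* if its records lie in $\mathcal Q$ and every polynomial of degree at most $k$ has the same mean in both groups.

For $\pm1$ features, Definition 2 says that all $k$-way contingency tables of the groups agree.

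Fix a model and one of these two conditions. Let $\mathsf{OPT}$ be the supremum of the disparity over all datasets satisfying the condition. It is the smallest value that a sound fairness score can take. Let $\mathsf{OPT}_n$ be the supremum over those of size at most $n$.

**Definition 3 (Visible fraction).** $\Phi(F,n)$ is the infimum of $\mathsf{OPT}_n/\mathsf{OPT}$ over all models and all $(\delta_x,\Delta_x)$ with $\mathsf{OPT}>0$. We write $\Phi^=(F,n)$ when $\delta_x=0$ is imposed, and $\Phi_k(F,n)$ for the analogous infimum under Definition 2.

### 3.2. Means and Ranges

The first lemma supplies the shared correcting records, one feature at a time.

**Lemma 1.** *Take a graph as in (1) and $0<\theta\le1$. Let each vertex carry a number $a_v\in[-\theta,\theta]$, with the average of $|a_v|$ on each side at most $\sigma$. Then there are edge values $y_e\in[-1,1]$ such that, for every $v$,*
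$$\Big|a_v+\frac\theta d\sum_{e\ni v}y_e\Big|\le r_0:=\sigma+\frac2{\sqrt d}.$$

*Proof.* The vectors $a$ that admit such $y$ form a compact convex set. By separation, it suffices to show that every real function $g$ on the vertices satisfies
$$\sum_{u\text{ left}}g_ua_u-\sum_{v\text{ right}}g_va_v\le\frac\theta d\sum_{(u,v)}|g_u-g_v|+r_0\|g\|_1 .$$
Both sides are additive under the decomposition $g=\int_0^\infty(1_{g>z}-1_{g<-z})\,dz$. So we may assume $g=\pm1_{S\cup T}$, where $S$ is a left set of size $\alpha M$ and $T$ is a right set of size $\alpha' M$.

The sum over edges equals $d|S|+d|T|-2e(S,T)$. By (1), the right side is at least
$$M\big[\theta(\alpha+\alpha'-2\alpha\alpha')+\sigma(\alpha+\alpha')\big].$$
The sum $\sum_S|a_u|$ is at most $\theta\alpha M$ and at most $\sigma M$, hence at most $M[(1-\alpha')\theta\alpha+\alpha'\sigma]$. Adding the symmetric bound for $T$ gives exactly the displayed quantity. ∎

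**Lemma 2.** *Let $\ell\ge1$, $d\ge3$, $0\le p<1/2$ and $\theta=1-2p$. Put $\beta=2F\,2^{-\ell(1-H(p))}$ if $p>0$, and $\beta=0$ if $p=0$. With $n=\ell+d+1$ and $\varepsilon=2/\sqrt\ell+2/\sqrt d+2\beta$,*
$$(1+2\theta+\varepsilon)\,\mathsf{OPT}_n\ge(1-3\varepsilon)\,\mathsf{OPT}.$$
*If $\delta_x=0$, then $2\theta$ can be replaced by $\theta$.*

*Proof.* Take a consistent dataset. Write the records of group $s$ as $\mu_s+\Delta_x\odot x$, where $\odot$ is the coordinatewise product, and put $f_s(x)=f(\mu_s+\Delta_x\odot x)$. In these coordinates, $P_0$ and $P_1$ are mean-zero distributions on $\mathcal Q$. Conversely, any two such distributions give a consistent dataset. Two single records that differ by $\delta_x$ are also consistent, so
$$|f_0(y)-f_1(y)|\le\mathsf{OPT}_1\quad\text{for all }y.\tag{2}$$

Take the expander with $M=\lceil\ell\ln 2F\rceil$. Give each left vertex $\ell$ independent samples from $P_0$, and each right vertex $\ell$ independent samples from $P_1$. Let $\hat P_v$ be the empirical distribution at $v$ and $\bar x_v$ its mean. Call $v$ *bad* if $\|\bar x_v\|_\infty>\theta$. This has probability at most $\beta$.

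Let $\sigma$ be the maximum, over both sides and all features $i$, of the average of $|\bar x_{v,i}|$ on that side. Then
$$\mathbb E\sigma\le1/\sqrt\ell+\sqrt{\ln(2F)/(2M)}\le2/\sqrt\ell .$$
Apply Lemma 1 to each feature, with $\bar x_{v,i}$ clipped to $[-\theta,\theta]$. This gives a record $y_e\in\mathcal Q$ for every edge.

Pick a uniformly random edge $e=(v_0,v_1)$, with $v_0$ on the left. Let $r=r_0+1$ if an endpoint is bad, and $r=r_0$ otherwise. Then $\mathbb Er\le\varepsilon$. For $s=0,1$ define
$$z_s=-\frac1r\Big(\bar x_{v_s}+\frac\theta d\sum_{e'\ni v_s}y_{e'}\Big),\qquad
A_s=\frac{\hat P_{v_s}+\frac\theta d\sum_{e'\ni v_s}[y_{e'}]+r[z_s]}{1+\theta+r}.$$
By the choice of $r$ we have $z_s\in\mathcal Q$, and $A_s$ has mean zero. So $(A_0,A_1)$ is a consistent dataset of size at most $n$.

A random edge at $v_s$ is a uniformly random edge. With $R_s=\mathbb E\,r[z_s]$, this gives
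$$
\begin{aligned}
P_0(f_0)-P_1(f_1)={}&\mathbb E\big[(1+\theta+r)(A_0(f_0)-A_1(f_1))\big]\\
&-\theta\,\mathbb E\big[f_0(y_e)-f_1(y_e)\big]-\big(R_0(f_0)-R_1(f_1)\big).
\end{aligned}\tag{3}
$$
In absolute value, the first term is at most $(1+\theta+\varepsilon)\mathsf{OPT}_n$. The second is at most $\theta\,\mathsf{OPT}_n$ by (2), and it vanishes if $\delta_x=0$.

For the third term, $R_0$ and $R_1$ have the same mass $\bar r=\mathbb Er$ and the same first moment $-\theta\,\mathbb Ey_e$. Let $z\in\mathcal Q$ be the common mean of the distributions $R_s/\bar r$. The groups $\frac12(R_s/\bar r+[-z])$ have mean zero, so their disparity is at most $\mathsf{OPT}$. Together with (2), this bounds the third term by $3\varepsilon\,\mathsf{OPT}$. Taking the supremum over datasets completes the proof. ∎

For the converse, we need two balanced populations in which every small subpopulation is unbalanced.

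**Lemma 3.** *Let $n$ be large, let $0\le m\le n/2-2$ be an integer, and let $F\ge n^42^{n(1-H(m/n))}$. There are two lists $\mathcal A_0,\mathcal A_1$ of vectors in $\{\pm1\}^{F-1}$, each with mean zero, with the following property. For every convex combination $a$ of at most $n$ vectors of one list, and every vector $b$ of the other, some coordinate $i$ has $b_i=-1$ and $a_i\ge1-(2m+3)/n$.*

The proof is in Appendix A.1.

**Lemma 4.** *Under the conditions of Lemma 3, put $\theta=1-(2m+4)/n$. Then $\Phi^=(F,n)\le1/(1+\theta)$ and $\Phi(F,n)\le1/(1+2\theta)$.*

*Proof.* Put $q=1/(1+\theta)\in[1/2,1]$ and $\Delta_x=(1,\dots,1,0)$. *Near* means within $\ell_\infty$ distance $1/(2n)$. The two lists are disjoint by Lemma 3.

Consider two groups on $\mathbb R^{F-1}$ with at most $n$ records each, a common mean $\mu$, and deviations at most 1. Let $w_s$ be the weight of the records of $P_s$ near $\mathcal A_s$. We claim that
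$$w_0+w_1\le2q.\tag{4}$$
This is clear if either weight is zero. Otherwise, round the near records of $P_0$ to $\mathcal A_0$ and let $a$ be their weighted mean. Let $b\in\mathcal A_1$ be near a record of $P_1$, and take $i$ from Lemma 3.

The record near $b$ forces $\mu_i\le1/(2n)$. Hence $x_i-\mu_i$ averages at least $\theta$ over the near records of $P_0$, and it is at least $-1$ on the others. So $0\ge w_0\theta-(1-w_0)$, that is, $w_0\le q$. By symmetry $w_1\le q$, which proves (4).

For $\delta_x=0$, ignore the last feature. Put $g_s(x)=\max\{0,1-2n\operatorname{dist}_\infty(x,\mathcal A_s)\}$ and $f=(1+g_0-g_1)/2$. The uniform distributions on the two lists have disparity 1. Applying (4) to both orders of the groups gives $\mathsf{OPT}_n\le q$.

For the general case take $\delta_x=(0,\dots,0,1)$. Define $g_0,g_1$ by the same formula around $\mathcal A_0\times\{1\}$ and $\mathcal A_1\times\{0\}$. Let $\zeta:\mathbb R\to[-q,0]$ be continuous and piecewise linear, equal to $-q$ near $\pm1$ and to $0$ near $0$ and $2$. Put
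$$h(x)=\zeta(x_F)+g_0(x)-g_1(x),\qquad f=(1+h)/2.$$

In a consistent dataset, the last feature is a constant $y$ in group 1 and $y+1$ in group 0. Then $P_0(h)-P_1(h)$ equals

- $-q+P_0(g_0)+P_1(g_1)$ if $y$ is near $0$;
- $q-P_0(g_1)$ if $y$ is near $-1$;
- $q-P_1(g_0)$ if $y$ is near $1$;
- $\zeta(y+1)-\zeta(y)$ otherwise.

For size at most $n$, each value lies in $[-q,q]$, by (4) and $q\ge1/2$. The two full lists with $y=0$ give $2-q$. Finally, $q/(2-q)=1/(1+2\theta)$. ∎

Both models are continuous and piecewise linear, so they are ReLU networks with biases [15]. Combining Lemmas 2 and 4 gives the exact trade-off.

**Theorem 1.** *Let $n\to\infty$ and $(\log_2F)/n\to\alpha\in[0,\infty]$. Define $p\in[0,1/2]$ by $1-H(p)=\min\{1,\alpha\}$. Then*
$$\Phi(F,n)\to\frac1{3-4p},\qquad\Phi^=(F,n)\to\frac1{2-2p}.$$
*Moreover, $\Phi(F,n)\ge1/3-O(n^{-1/2})$ uniformly in $F$.*

*Proof.* For the lower bounds, use Lemma 2 with $d=\lceil\sqrt n\rceil$, $\ell=n-d-1$ and any fixed $0\le p'<p$, or with $p'=0$ if $p=0$. Then $\varepsilon\to0$.

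For the upper bounds we may assume $p<1/2$. Use Lemma 4 with $m=\lceil p'n\rceil$ for any fixed $p'\in(p,1/2)$. Its condition on $F$ holds for large $n$.

In both cases let $p'\to p$. The last statement is Lemma 2 with $p=0$ and $\ell,d$ about $n/2$. ∎

Since $\Phi$ is nondecreasing in $n$, solving $\rho=1/(3-4p)$ gives the formula in the abstract. For example, half of the worst-case disparity becomes visible at about $5.3\log_2F$ records per group, as $F\to\infty$.

### 3.3. Second Moments

We now turn to $k$-matched datasets. Put $\hat x=(1,x)$. A finitely supported signed measure $\nu$ on $\mathcal Q$ has *moment tensor* $\nu(\hat x^{\otimes k})$ and *mass* $\|\nu\|$, the sum of its absolute weights.

We call $\nu$ a *relation* if its moment tensor is zero. The normalized positive and negative parts of a relation form a $k$-matched dataset. Hence a relation with at most $n$ atoms satisfies
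$$|\nu(f)|\le\tfrac12\|\nu\|\,\mathsf{OPT}_n,\tag{5}$$
and every relation satisfies the same bound with $\mathsf{OPT}$.

**Lemma 5.** *For $v_1,\dots,v_k\in[-1,1]^{F+1}$, the symmetrization of $v_1\otimes\dots\otimes v_k$ is the moment tensor of a signed measure with at most $C$ atoms and mass at most $C$.*

*Proof.* By polarization it suffices to treat $v^{\otimes k}$ for $v=(v_0,v')\in[-1,1]^{F+1}$. Solve the Vandermonde system $\sum_{j=0}^k\lambda_j(j/k)^i=v_0^{k-i}$, $0\le i\le k$. The solution is bounded in terms of $k$, and $\sum_j\lambda_j[(j/k)v']$ has the required tensor. ∎

**Lemma 6.** *For $F>4$, $\Phi_2(F,n)\le\log n/\log(F/4)$.*

*Proof.* Use only the first $N$ features, where $N=4^j\in(F/4,F]$. Let $h_1,\dots,h_N$ be the rows of the Sylvester–Hadamard matrix. The numbers $\pi_x(a)=(h_a\cdot x/N)^2$ sum to at most 1. Complete them to a distribution $\pi_x$ with one extra symbol, and let $f(x)=H(\pi_x)/\log_2(N+1)$.

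The mixture $\bar\pi=P_s(\pi_x)$ is the same for both groups of a 2-matched dataset. For a group with at most $n$ records,
$$H(\bar\pi)-\log_2n\le P_s(H(\pi_x))\le H(\bar\pi).$$
So the two mean entropies differ by at most $\log_2n$.

Now let $b=(1,1,1,-1)^{\otimes j}$, for which $|h_a\cdot b|=\sqrt N$ for all $a$. The uniform distributions on $\{\pm h_a\}$ and on $\{\pm h_a\odot b\}$ both have mean zero and identity covariance. Their mean entropies are $0$ and $\log_2N$. ∎

For the matching bound we mix records with Gaussian coefficients. Such mixtures leave $\mathcal Q$. The next lemma, proved in Appendix A.2, brings them back at constant cost.

**Lemma 7.** *Let $r\ge C\ln F$, and let $\mathbf U,\mathbf V\in\mathbb R^{(F+1)\times r}$ have rows of Euclidean norm at most 1. Then $\mathbf U\mathbf V^T=\sum_j\lambda_ju_jv_j^T$ with at most $4r^2$ terms, $u_j,v_j\in[-1,1]^{F+1}$ and $\sum_j|\lambda_j|\le C$. The decomposition can be chosen as a Borel function of $\mathbf U,\mathbf V$.*

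**Theorem 2.** *For large $F$ and $\ln^3F\le n\le F$,*
$$c\,\frac{\log n}{\log F}\le\Phi_2(F,n)\le\frac{\log n}{\log(F/4)}.$$

*Proof.* The upper bound is Lemma 6. For the lower bound, fix $r=\lceil C\ln F\rceil$. By Lemmas 5 and 7, each $\mathbf G\in\mathbb R^{(F+1)\times r}$ has a signed measure $\nu_{\mathbf G}$ with moment matrix $\mathbf G\mathbf G^T$ and at most $Cr^2$ atoms. Its mass is at most $C$ times the largest squared row norm of $\mathbf G$.

Let $\Sigma$ be positive semidefinite with diagonal at most 1. Draw the columns of $\mathbf G$ independently from $N(0,\Sigma/r)$ and define
$$\Psi(\Sigma)=\mathbb E\,\nu_{\mathbf G}(f).$$
The expected maximum of $F+1$ variables with law $\chi^2_r/r$ is $O(1)$, so $\mathbb E\|\nu_{\mathbf G}\|\le C$.

If $\Sigma=\hat x\hat x^T$, then $\mathbf G\mathbf G^T=\xi\,\hat x\hat x^T$ with $\xi\ge0$ and $\mathbb E\xi=1$. Thus $\nu_{\mathbf G}-\xi[x]$ is a relation, and (5) gives
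$$|\Psi(\hat x\hat x^T)-f(x)|\le C\,\mathsf{OPT}_n.\tag{6}$$

Let $b$ be the largest power of two with $2bCr^2\le n$. For large $F$ we have $b\ge n^{1/4}$. Suppose $\Sigma=\sum_{a=1}^bw_a\Sigma_a$ is a convex combination, and draw independent matrices $\mathbf G_a$ for the $\Sigma_a$. With a $b\times b$ Hadamard matrix $(h_{ja})$, put
$$\mathbf G'_j=\sum_ah_{ja}\sqrt{w_a}\,\mathbf G_a .$$
Each $\mathbf G'_j$ has the law that defines $\Psi(\Sigma)$, and $\frac1b\sum_j\mathbf G_j'\mathbf G_j'^T=\sum_aw_a\mathbf G_a\mathbf G_a^T$. So $\frac1b\sum_j\nu_{\mathbf G'_j}-\sum_aw_a\nu_{\mathbf G_a}$ is a relation with at most $n$ atoms. Taking expectations in (5),
$$\Big|\Psi(\Sigma)-\sum_aw_a\Psi(\Sigma_a)\Big|\le C\,\mathsf{OPT}_n.\tag{7}$$

Let $P$ be a group with moment matrix $\Sigma$. By Carathéodory's theorem we may assume that it has $O(F^2)$ records, keeping $\Sigma$ and $P(f)$ unchanged. Place the records at the leaves of a $b$-ary tree of depth $O(\log F/\log n)$, and give each node the moment matrix of $P$ conditioned on its leaves. Averaging (7) over each level and (6) over the leaves gives
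$$|P(f)-\Psi(\Sigma)|\le C\,\mathsf{OPT}_n\log F/\log n.$$
The two groups of a 2-matched dataset have the same $\Sigma$, and the theorem follows. ∎

### 3.4. Higher Moments

**Lemma 8.** *For every $k\ge2$, $\Phi_k(F,n)\ge1-C\sqrt{F^{k-1}\ln F/n}$.*

*Proof.* The claim is trivial unless $n\ge CF^{k-1}$. Let $\nu$ be a relation of mass 1. Draw $\ell=\lfloor n/2\rfloor$ independent points from $|\nu|$ and let $\hat\nu$ be their signed empirical measure, so that $\mathbb E\hat\nu=\nu$.

Let $N\in(F,2F]$ be a power of two. Let $h_1,\dots,h_N$ be the rows of a Hadamard matrix, restricted to $F+1$ columns. Then $\hat x=\sum_j\xi_j(x)h_j$, where $\xi_j(x)=h_j\cdot\hat x/N$ and $\sum_j\xi_j(x)^2\le1$.

For $a\in\{1,\dots,N\}^{k-1}$ put $\xi_a=\prod_i\xi_{a_i}$. The moment tensor of $\hat\nu$ is
$$\sum_ah_{a_1}\otimes\dots\otimes h_{a_{k-1}}\otimes v_a,\qquad v_a=\hat\nu(\xi_a\hat x).$$
Each $v_a$ is an average of $\ell$ independent vectors, which have mean zero because $\nu$ is a relation. Symmetrization and the maximal inequality give $\mathbb E\|v_a\|_\infty\le C\sqrt{|\nu|(\xi_a^2)\ln F/\ell}$. Since $\sum_a\xi_a^2\le1$, Cauchy–Schwarz yields
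$$\sum_a\mathbb E\|v_a\|_\infty\le C\sqrt{F^{k-1}\ln F/n}.$$

By Lemma 5, some signed measure $\kappa$ has the same moment tensor as $\hat\nu$, at most $CF^{k-1}\le n/2$ atoms, and $\mathbb E\|\kappa\|\le\varepsilon:=C\sqrt{F^{k-1}\ln F/n}$. Both $\hat\nu-\kappa$ and $\mathbb E\kappa$ are relations, and $\nu=\mathbb E(\hat\nu-\kappa)+\mathbb E\kappa$. By (5),
$$2|\nu(f)|\le(1+\varepsilon)\mathsf{OPT}_n+\varepsilon\,\mathsf{OPT}.$$
The supremum of the left side over $\nu$ is $\mathsf{OPT}$. Hence $\Phi_k\ge1-2\varepsilon$. ∎

For the converse, write $\langle x,u\rangle=x\cdot u/F$. Put $M=F^{k+1}$ and $t=K\sqrt{\ln F/F}$, for a large constant $K$. Split the $k$-th power as
$$z^k=\phi(z)+\psi(z),\qquad\psi(z)=\big(\max\{-t,\min\{z,t\}\}\big)^k.$$
Then $\phi$ vanishes on $[-t,t]$, $|\phi(z)|\le|z|^k$ and $|\psi|\le t^k$. For a relation $\nu$,
$$c_\nu(u):=\nu\big(\phi(\langle\cdot,u\rangle)\big)=-\nu\big(\psi(\langle\cdot,u\rangle)\big).\tag{8}$$

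**Lemma 9.** *For large $F$ there are $u_1,\dots,u_M\in\{\pm1\}^F$ such that:*

1. *$|\langle u_i,u_j\rangle|\le t$ for $i\ne j$;*
2. *for every $x\in\mathcal Q$, the sum of $\langle x,u_j\rangle^2$ over the $j$ with $|\langle x,u_j\rangle|>t$ is at most a constant $C_0$;*
3. *for every relation $\nu$ of mass at most 1 and every index set $J$, $\sum_{j\in J}|c_\nu(u_j)|\le\sqrt{A|J|}$, where $A=Ct^{2k}F\ln F\ge t^{2k-2}$.*

The proof is in Appendix A.3. Property 3 is the main point. Equation (8) alone gives the bound $t^k|J|$, and replacing $|J|$ by $\sqrt{|J|F\ln F}$ is what yields the exponent $k-1$.

**Theorem 3.** *Fix $k\ge3$. For large $F$ there is a network with one hidden layer for which $\mathsf{OPT}=1-o(1)$ and, for all $n$,*
$$\mathsf{OPT}_n\le C\Big(\frac{n\ln^{k+1}F}{F^{k-1}}\Big)^{\frac{k-2}{2k-2}}.$$
*Hence $\Phi_k(F,n)\to0$ if $n=o(F^{k-1}/\ln^{k+1}F)$, and $\Phi_k(F,n)\to1$ if $n=\omega(F^{k-1}\ln F)$.*

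*Proof.* Since $M>(F+1)^k$, there is a nonzero relation $\sum_j\lambda_j[u_j]$. Define
$$g(x)=\sum_j\operatorname{sign}(\lambda_j)\,\phi(\langle x,u_j\rangle).$$

We first bound $g$. Let $\eta=t^{1/3}$. By Property 2, the terms with $|\langle x,u_j\rangle|\le\eta$ contribute at most $C_0\eta$, and there are at most $C_0/\eta^2$ other terms. By Property 1, the Gram matrix of their vectors has norm at most $1+C_0t/\eta^2=1+C_0\eta$. This bounds the sum of their $\langle x,u_j\rangle^2$, and hence their contribution. So $|g|\le B:=1+2C_0t^{1/3}$ on $\mathcal Q$, and $f=\frac12+g/(2B)$ is a model.

By Property 1, $g(u_j)=\operatorname{sign}(\lambda_j)(1-t^k)$. The positive and negative parts of the relation therefore form a dataset with disparity $(1-t^k)/B=1-o(1)$.

Now take a $k$-matched dataset of size at most $n$, and put $\nu=(P_0-P_1)/2$. For any $\eta\ge t$, let $J$ be the set of $j$ with $|\langle x,u_j\rangle|>\eta$ for some record $x$. Property 2 gives $|J|\le2nC_0/\eta^2$. Using Property 3 on $J$ and Property 2 outside $J$,
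$$\mathsf{disp}(f,D)\le|\nu(g)|\le\frac{\sqrt{2C_0An}}{\eta}+C_0\eta^{k-2}.$$
Choosing $\eta=(An)^{1/(2k-2)}\ge t$ gives the stated bound, since $A=O(\ln^{k+1}F/F^{k-1})$. The last claim follows from Lemma 8. ∎

### 3.5. Improvements over Earlier Bounds

Carathéodory's theorem preserves the moments and the whole disparity with $O(F^k)$ records; see [5, Proposition 3.2] for $k=1$.

At the other extreme, a finite difference of order $k+1$ is a $k$-matched dataset of constant size. For continuous models, the estimates in [5] show that these datasets exhibit a fraction $\Omega(1)$ for $k=1$, $\Omega(1/\log^2F)$ for $k=2$, and $\Omega(F^{-(k-2)/2}/\log F)$ for $k\ge3$.

Neither result determines the size needed for a given fraction $\rho$. Table 1 lists our answers for fixed $\rho\in(0,1)$.

| Aggregated information | Carathéodory | This paper |
|---|---|---|
| Means and ranges, $\rho<1/3$ | $O(F)$ | $O(1)$ |
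| Means and ranges, $\rho>1/3$ | $O(F)$ | $(1+o(1))\log_2F\big/\big(1-H(\tfrac{3\rho-1}{4\rho})\big)$ |
| Moments up to order 2 | $O(F^2)$ | $F^{\Theta(\rho)}$ |
| Moments up to order $k\ge3$ | $O(F^k)$ | $\Omega(F^{k-1}/\log^{k+1}F)$ and $O(F^{k-1}\log F)$ |

*Table 1: Records per group needed to exhibit a fraction $\rho$ of the worst-case disparity.*

## 4. Challenging a Fairness Claim in Zero-Knowledge

**Setting and threat model.** The information $(\delta_x,\Delta_x)$ is public. An untrusted owner commits to a model of any architecture and claims $\mathsf{OPT}\le\tau$. An untrusted challenger, who cannot see the model, posts small datasets whose consistency anyone can check. The owner must answer with a ZKP of inference showing disparity at most $\tau$ on each. An owner whose claim is true can always answer, however the records were chosen.

**Theorem 4.** *For each $\gamma\in(0,1)$, a randomized algorithm turns any consistent dataset $D$ into two consistent datasets, of sizes $O(1/\gamma^2)$ and $1$, with the following guarantee. For every model with $\mathsf{disp}(f,D)\ge3\tau+\gamma$, with probability at least $\gamma/6$ one of the two has disparity above $\tau$.*

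*Proof.* Run the construction of Lemma 2 with $p=0$ and $\ell=d=\lceil256/\gamma^2\rceil$, so that $\varepsilon\le\gamma/4$. It does not use $f$. Output $(A_0,A_1)$ and the pair of records given by $y_e$. Let $Z\le1$ be the larger of the two disparities. Since $f$ takes values in $[0,1]$, Equation (3) gives
$$3\tau+\gamma\le3\,\mathbb EZ+2\varepsilon\le3\tau+3\Pr[Z>\tau]+\gamma/2.\qquad∎$$

**Complexity.** The challenger solves one linear program per feature, and the owner proves $O(1/\gamma^2)$ inferences. By Theorem 1, the factor 3 cannot be lowered for challenges whose size is independent of $F$. Unlike FairZK, this mechanism needs a challenger who holds a violating dataset, and the challenge discloses the records sampled from it.

## 5. Conclusion

We determined how many records it takes to exhibit the unfairness that a score based on aggregated information must bound. For the information used by FairZK, constant-size datasets reveal almost a third of it and logarithmic-size datasets reveal almost all of it. From third moments on, a model can hide nearly maximal disparity from every dataset with fewer than about $F^{k-1}$ records.

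The results are asymptotic and worst-case over models. Our witnesses use weighted, partly synthetic records in exact arithmetic. It remains open to find the exact constant in Theorem 2 and to close the logarithmic window in Theorem 3.

## Appendix A. Deferred Proofs

### A.1. Proof of Lemma 3

Let each list consist of the rows of a $4n^2\times(F-1)$ sign matrix. Choose all columns independently and uniformly among the balanced sign vectors.

Fix $n$ rows of one matrix, convex weights on them, and a row $b$ of the other. In a given column, each sign pattern on the $n$ rows has probability at least $2^{-n}(1-\frac1{2n})^n\ge2^{-n-1}$.

Over the patterns with exactly $m$ minus signs, the weight on the minus signs averages $m/n$. By Markov's inequality, it is below $(m+1)/n$ for at least a fraction $1/(m+1)$ of them. Also, $\binom nm\ge2^{nH(m/n)}/(n+1)$. So the column has $b_i=-1$ and $a_i\ge1-(2m+2)/n$ with probability at least
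$$2^{-n(1-H(m/n))}\big/\big(4(n+1)^2\big).$$
All $F-1$ columns fail with probability $e^{-\Omega(n^2)}$.

There are $e^{O(n\log n)}$ choices of the rows, of $b$, and of weights that are multiples of $1/n^2$. By a union bound, some pair of matrices works for all of them. Arbitrary weights are within $\ell_1$ distance $1/n$ of such weights, which changes $a_i$ by at most $1/n$. ∎

### A.2. Proof of Lemma 7

For $w\in\mathbb R^r$, let $e(w)$ be its Euclidean distance to the box $[-32/\sqrt r,32/\sqrt r]^r$. Then $e(w)^2\le r\sum_iw_i^4/32^2$. For a uniformly random unit vector, $\mathbb Ew_i^4\le3/r^2$, so $\mathbb E\,e(w)<1/16$. By concentration on the sphere, $e(w)\ge1/8$ has probability at most $2e^{-cr}$. Shrinking $w$ does not increase $e(w)$.

Since $r\ge C\ln F$, some orthogonal matrix $\mathbf O$ gives $e<1/8$ on all rows of $\mathbf{UO}$ and $\mathbf{VO}$. The condition is open, so taking the first such $\mathbf O$ in a fixed dense sequence is a Borel choice. Replace $\mathbf U,\mathbf V$ by $\mathbf{UO},\mathbf{VO}$.

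Clip the rows to the box, writing $\mathbf U=\mathbf U_1+\mathbf U_2$ and $\mathbf V=\mathbf V_1+\mathbf V_2$, where $\mathbf U_1,\mathbf V_1$ are the clipped parts. Then
$$\mathbf U\mathbf V^T=\mathbf U_1\mathbf V_1^T+\tfrac14\mathbf U'\mathbf V'^T,\qquad
\mathbf U'=\tfrac1{\sqrt2}[8\mathbf U_2,\ \mathbf U_1],\quad\mathbf V'=\tfrac1{\sqrt2}[\mathbf V,\ 8\mathbf V_2].$$
The first product is a sum of $r$ permitted terms with total coefficient $32^2$. The matrices $\mathbf U',\mathbf V'$ have $2r$ columns and rows of norm at most 1.

Apply this step $j=\lceil\log_2r\rceil$ times in total, and expand the last remainder column by column. That remainder has total coefficient $4^{-j}2^jr\le1$. Altogether there are fewer than $2^{j+1}r\le4r^2$ terms, with total coefficient at most $\frac43\cdot32^2+1$. ∎

### A.3. Proof of Lemma 9

Choose the $u_j$ independently and uniformly. We show that each property holds with probability $1-o(1)$. For fixed $x\in\mathcal Q$, Hoeffding's inequality gives
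$$\Pr_u[|\langle x,u\rangle|>t]\le2F^{-K^2/2}.\tag{9}$$

**Property 1.** This follows from (9) and a union bound over pairs.

**Property 2.** Let $b=\lceil F/\ln F\rceil$, and let $\mathbf U_J$ be the matrix whose columns are $b$ of the $u_j$. For fixed unit vectors $y,w$, we have $\Pr[|y^T\mathbf U_Jw|>z]\le2e^{-z^2/2}$. There are $M^b=e^{O(F)}$ sets $J$, and $\frac14$-nets of the two spheres contain $e^{O(F)}$ pairs. So all the $\mathbf U_J$ have spectral norm at most $\sqrt{C_0F}$, with $C_0$ independent of $K$.

Thus $\sum_{j\in J}\langle x,u_j\rangle^2\le C_0$ for all $x\in\mathcal Q$ and $|J|\le b$. If $K^2>C_0$, then $bt^2>C_0$, so fewer than $b$ indices have $|\langle x,u_j\rangle|>t$. Property 2 follows.

**Property 3.** Fix a power of two $\varepsilon\in[1/M,1]$. Put $\gamma=\varepsilon t^k$ and $m=\lceil128\ln M/\varepsilon^2\rceil$. Let $\mathcal G$ be the family of functions
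$$G(u)=\frac1m\sum_{i=1}^m\pm\,\psi(\langle y_i,u\rangle),$$
with the $y_i$ in a grid of $\mathcal Q$ of mesh $\gamma/(8k)$. Since $\gamma\ge F^{-2k-1}$, we have $\ln|\mathcal G|\le C_1mF\ln F$ for a constant $C_1$.

Call $G$ *thin* if $\Pr_u[|G(u)|>\gamma/2]\le M^{-2}$. This does not depend on the $u_j$. Let $R=\lceil C_1mF\rceil$. A fixed thin $G$ has $|G(u_j)|>\gamma/2$ for $R$ or more indices with probability at most $\binom MRM^{-2R}\le M^{-R}$. By a union bound, with probability $1-o(1)$ this happens for no thin $G$ and none of the $O(\ln F)$ values of $\varepsilon$. Fix such $u_1,\dots,u_M$.

Let $\nu$ be any relation, scaled to mass 1. Draw $m$ independent points from $|\nu|$, and let $G_0$ be the resulting empirical estimate of the right side of (8). Its terms are bounded by $t^k$, so for each $u$,
$$\Pr[|G_0(u)-c_\nu(u)|>\gamma/4]\le2e^{-m\varepsilon^2/32}\le2M^{-4}.$$
By a union bound and Markov's inequality, some sample has error at most $\gamma/4$ at every $u_j$, and at all but a fraction $M^{-3}$ of all $u\in\{\pm1\}^F$. Since $\psi$ is $k$-Lipschitz, rounding this sample to the grid gives $G\in\mathcal G$ with $|G-G_0|\le\gamma/8$.

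The middle expression in (8), together with (9), gives $\mathbb E_u|c_\nu(u)|\le2F^{-K^2/2}$. For large $K$, it follows that $|c_\nu(u)|\le\gamma/8$ for all but a fraction $M^{-3}$ of the $u$. Hence $|G(u)|\le\gamma/2$ outside a fraction $2M^{-3}$, and $G$ is thin.

On the other hand, $|c_\nu(u_j)|>\gamma$ implies $|G(u_j)|>\gamma/2$. Therefore
$$\#\{j:|c_\nu(u_j)|>\varepsilon t^k\}\le CF\ln F/\varepsilon^2.$$
After enlarging $C$, this holds for every $\varepsilon>0$. It is trivial for $\varepsilon<2/M$, the set is empty for $\varepsilon\ge1$, and other values can be rounded down to a power of two.

So the $i$-th largest of the numbers $|c_\nu(u_j)|$ is at most $Ct^k\sqrt{F\ln F/i}$. Summing over $i\le|J|$ proves Property 3. Finally, $A\ge t^{2k-2}$ because $Ft^2\ge1$. ∎
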